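# No-Regret Reinforcement Learning Pays Only Quadratically for Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

No-regret approaches to robust reinforcement learning need a policy player that competes with the best fixed policy while an adversary changes the transitions. If the kernel of episode $t$ is at distance $c_t$ from a nominal kernel, the best known polynomial-time regret is of order $\sqrt T+\sum_t c_t$. We show that the linear term is unnecessary. With a fixed reward function, we achieve regret of order $\sqrt T+\sum_t c_t^2$, up to factors polynomial in the size of the MDP and in $\log T$. The algorithm runs in polynomial time, observes only its own trajectories, and knows neither the nominal model nor the distances. If the rewards also vary by $\rho$, its regret is of order $\sqrt T+\sum_t c_t(c_t+\rho)$, which includes the previous rate as the case $\rho=1$. We prove that this dependence is optimal for polynomial-time learners unless NP = RP.

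## 1 Introduction

A policy is rarely deployed under exactly the dynamics for which it was trained. Guha (2024) proposed to find robust policies through a repeated game in which a policy player runs an online learning algorithm and an environment player answers with transition kernels. The appeal of this framework is that it asks nothing of the shape of the uncertainty set. It does, however, need an efficient policy player with low regret when the reward is fixed and the kernels are adversarial.

That paper builds its player on the claim that sums of value functions are gradient-dominated. The proof of the claim uses a single occupancy measure for all the kernels in the sum, and regret minimization against arbitrary kernels is in fact computationally hard (Abbasi-Yadkori et al., 2013; Liu et al., 2022). Uncertainty sets are usually small, though. We therefore ask: *how much regret must an efficient player pay when every episode is perturbed, but only slightly?*

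Existing bounds charge for the perturbations in full. A perturbation of size $c$ in every episode costs $cT$ (Wei et al., 2022; Jin et al., 2023). This is the same order as the regret of always playing the nominal optimal policy, so these bounds do not show that a learner gains anything by responding to the adversary.

We show that the correct price is $c^2T$. The whole first-order effect of the adversary can be learned efficiently from trajectories. In particular, $\sqrt T$ regret survives a perturbation of size $T^{-1/4}$ in every episode, where earlier bounds give $T^{3/4}$.

Two ideas drive the result. First, we shape the rewards with an optimistic value function. The bias of importance weighting then becomes a product of two small errors, one in occupancies and one in values. Second, we limit the rate at which the value function is learned. A state whose value is uncertain by $w$ is probed in at most about a $w$ fraction of the episodes. This keeps the corruption that enters the estimates at second order, even at states that only the adversary makes reachable.

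**Contributions.**

1. We give a polynomial-time policy player with regret of order $\sqrt T+\sum_t c_t(c_t+\rho)$ (Theorem 4.1). The bound holds with high probability, against adaptive adversaries and history-dependent comparators. The player knows none of the quantities describing the adversary.
2. We obtain a policy player for the framework of Guha (2024) that is valid for uncertainty sets of every shape and needs no model (Corollary 4.2).
3. We show that neither $c^2$ nor $c\rho$ can be improved in polynomial time, beyond factors polynomial in the size of the MDP, even with full information (Theorem 6.1).

## 2 Related Works

**Robust MDPs.** Without rectangularity, evaluating a policy against its worst kernel is NP-hard (Wiesemann et al., 2013). Kitamura et al. (2026) refute several gradient-dominance claims for general uncertainty sets, and show that policy optimization is NP-hard for finite ones.

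**Adversarial transitions.** With full information, exponential weights over all policies has $\sqrt T$ regret but is inefficient (Abbasi-Yadkori et al., 2013). With trajectory feedback and unrestricted kernels, regret is exponential in the horizon (Tian et al., 2021). Schlisselberg et al. (2026) restrict the number of adversarial steps per episode.

The closest work is Jin et al. (2023), who obtain $\tilde O(\sqrt T+\sum_t c_t)$ for adversarial rewards and transitions. Work on corruption robustness (Lykouris et al., 2021; Chen et al., 2021; Wei et al., 2022) also pays at least the total corruption. To our knowledge, no earlier bound with polynomial dependence on the MDP is of higher order in $c_t$ under trajectory feedback.

**Techniques we build on.** Mirror descent over occupancy measures is due to Zimin and Neu (2013). Cancelling bias with a negative regret term comes from Agarwal et al. (2017), and was developed by Lee et al. (2020), Foster et al. (2020) and Jin et al. (2023). Subsampling as a defense against corruption is due to Lykouris et al. (2018). Our removal of the known budget adapts the reduction of Jin et al. (2023).

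We also use reward shaping (Ng et al., 1999) and confidence widths for greedy policies (Dann et al., 2019). Products of errors are familiar from doubly robust estimation (Jiang and Li, 2016). The new ingredients are the rate-limited probes and their second-order analysis in Lemmas 5.2 and 5.3.

## 3 Preliminaries

### 3.1 Notation

We consider episodic MDPs with layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state. We write $z=(s,a)$ for a state-action pair and $N$ for the number of pairs, so $H\le N$.

A model $M=(P,r)$ gives each pair a distribution $P(z)$ on the next layer and a mean reward $r(z)$. Realized rewards lie in $[0,1/H]$, so values lie in $[0,1]$. We abbreviate $P(z)V=\sum_{s'}P(s'\mid z)V(s')$ and write $\mathrm{TV}$ for total variation distance.

Policies may be randomized and may depend on the earlier states and actions of the episode. The expected return of $\pi$ in $M$ is $J_M(\pi)$. Its value function is $V^\pi_M$, and the optimal value function is $V^*_M$. An occupancy measure $d$ lists the probabilities $d(z)$ of visiting each pair, and $d(s)=\sum_a d(s,a)$. Products and quotients of vectors are coordinatewise.

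We assume $T\ge N\ge2$, fix $\delta\in(0,1/2]$, and put $\iota=\ln(T/\delta)$. The symbol $O(\cdot)$ hides absolute constants. The constants $K_0,K_1,\dots$ are absolute and are chosen sufficiently large in that order.

### 3.2 Adversarial Transitions

In episode $t$ the learner commits to a randomized policy $\sigma_t$. The adversary, knowing the past and $\sigma_t$, chooses a model $M_t=(P_t,r_t)$. The learner then runs $\sigma_t$ in $M_t$ and observes only its trajectory and rewards.

We write $J_t=J_{M_t}$, and $\mathbb E_t$ for expectation given the past and $M_t$. The regret is
$$\mathrm{Reg}_\tau=\max_\pi\sum_{t\le\tau}J_t(\pi)-\sum_{t\le\tau}J_t(\sigma_t).$$

Fix any nominal model $M=(P,r)$ and any $\rho\in[0,1]$.

**Definition 3.1.** A model $(P',r')$ has *deviation at most* $c'$ if, for every $z$,
$$\mathrm{TV}(P'(z),P(z))\le c',\qquad H\,|r'(z)-r(z)|\le\rho+c'.$$
We let $c_t\in[0,1]$ be the deviation of $M_t$ and set $C_\tau=\sum_{t\le\tau}c_t(c_t+\rho)$.

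The case $\rho=0$ covers fixed rewards, as well as rewards corrupted on the same scale as the transitions. The case $\rho=1$ allows arbitrary rewards. Perturbations may create transitions that are impossible under $P$.

We use two elementary facts. All proofs are in the appendices.

**Lemma 3.2.** Let a policy have occupancy measures $d',d''$ under kernels $P',P''$, and let $x\ge\sum_z d'(z)\,\mathrm{TV}(P'(z),P''(z))$. Then its two trajectory laws are within total variation $x$. In particular, $|d'(s)-d''(s)|\le x$ and $\|d'-d''\|_1\le2Hx$.

**Lemma 3.3.** Let $\bar M$ and $\bar c$ be the averages of $M_t$ and $c_t$ over $t\le\tau$. Let $\pi^*$ be a deterministic Markov policy that is optimal in $\bar M$ from every state. Then $\bar M$ has deviation at most $\bar c$, we have $\tau\bar c(\bar c+\rho)\le C_\tau$, and
$$\max_\pi\sum_{t\le\tau}J_t(\pi)\le\sum_{t\le\tau}J_t(\pi^*)+16H^2C_\tau.$$

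## 4 No-Regret Dynamics

### 4.1 The General Framework

Our main result is the following guarantee for the policy player.

**Theorem 4.1.** There is a learner (Algorithm 3) that takes as input only the state and action sets, $T$ and $\delta$, runs in polynomial time, and has the following property. For every nominal model, every $\rho\in[0,1]$ and every adversary, with probability at least $1-\delta$,
$$\mathrm{Reg}_T\le O\big(N^{15}\iota^{8}\big)\Big(\sqrt T+\sum_{t=1}^T c_t(c_t+\rho)\Big).$$

We have not tried to optimize the polynomial factor.

In the robust game, the reward is fixed and the environment player chooses $P_t$ from an uncertainty set $\mathcal P$. Its regret is
$$\mathrm{Reg}^{\mathrm{env}}=\sum_tJ_t(\sigma_t)-\inf_{P'\in\mathcal P}\sum_tJ_{(P',r)}(\sigma_t).$$
Adding the two regrets, as in Guha (2024), gives the following.

**Corollary 4.2.** Suppose every kernel in $\mathcal P$ has deviation at most $c$. Let $\bar\sigma$ be the uniform mixture of $\sigma_1,\dots,\sigma_T$. With probability at least $1-\delta$,
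$$\sup_\pi\inf_{P'\in\mathcal P}J_{(P',r)}(\pi)-\inf_{P'\in\mathcal P}J_{(P',r)}(\bar\sigma)\le O(N^{15}\iota^8)\big(T^{-1/2}+c^2\big)+\frac{\mathrm{Reg}^{\mathrm{env}}}{T}.$$

### 4.2 Online Learning Toolbox

We need one online algorithm, which we use twice. It is log-barrier mirror ascent, with a bonus whenever a coordinate reaches a new low. Let
$$D(u,q)=\sum_i\Big(\frac{u(i)}{q(i)}-1-\ln\frac{u(i)}{q(i)}\Big).$$

**Algorithm 1 (barrier learner).** The inputs are a compact convex set $\Omega\subseteq[\phi,1]^n$, with $\phi>0$, and a parameter $\Gamma$. Let $q_1$ maximize $\sum_i\ln q(i)$ over $\Omega$. In round $t$:

1. Output $q_t$ and receive $y_t\in\mathbb R^n$.
2. Set $m_t=\min_{t'\le t}q_{t'}$ coordinatewise, with the convention $1/m_0=0$.
3. Set $g_t=y_t/q_t+\Gamma(1/m_t-1/m_{t-1})$.
4. Let $q_{t+1}$ maximize $\langle q,g_t\rangle-4\Gamma D(q,q_t)$ over $\Omega$.

**Lemma 4.3.** Suppose $\|y_t\|_\infty\le Y$ and $\Gamma\ge K_0Y\sqrt{T\ln(2n/(\phi\delta))}$. Put $\bar y_t=\mathbb E_ty_t$. With probability at least $1-\delta$, for all $\tau\le T$ and all $u\in\Omega$,
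$$\sum_{t\le\tau}\Big\langle u-q_t,\frac{\bar y_t}{q_t}\Big\rangle\le8n\Gamma\ln\frac3\phi-\frac\Gamma2\sum_i\frac{u(i)}{m_\tau(i)}.$$

The negative term absorbs any bias that is at most a small multiple of $\Gamma$ times the comparator's largest importance ratio. Our task is to bring the bias to this form with $\Gamma$ of order $\sqrt T+C_T$.

## 5 Constructing the Policy Player

We first assume that $\rho$ and a budget $C$ are given, and set
$$\Lambda=K_1N^6\iota(\sqrt T+C),\qquad\Gamma=K_2N^7\iota\Lambda.$$

### 5.1 Optimistic Values

The player *records* only some of the transitions it sees. For each pair it keeps estimates $\hat P(z),\hat r(z)$ and a radius $e(z)$. Initially $\hat P(z)$ is uniform, $\hat r(z)=0$ and $e(z)=1$.

When the number $n$ of records of $z$ reaches a power of two, the pair is refreshed at the end of the episode:

- $\hat r(z)$ becomes the mean recorded reward.
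- $\hat P(z)$ becomes the empirical next-state distribution, after adding one fictitious count to every state of the next layer.
- $e(z)$ becomes $\min\{1,\Lambda/n\}$.

Each refresh starts a new *epoch*. We call the estimates *accurate* if, for every $z$,
$$\mathrm{TV}(\hat P(z),P(z))\le e(z),\qquad|\hat r(z)-r(z)|\le e(z)+\rho.$$

At the start of an epoch we compute optimistic values $U$, a greedy policy $\pi^g$ and widths $W$ by backward induction. Both $U$ and $W$ vanish at the terminal state. For $s\in\mathcal S_h$,
$$U(s)=\max_a\min\Big\{\frac{H-h+1}{H},\ \hat r(s,a)+\hat P(s,a)U+2e(s,a)\Big\}.$$
Let $\pi^g(s)$ attain the maximum. With $z=(s,\pi^g(s))$, put
$$W(s)=\min\{1,\ e(z)+\hat P(z)W\},\qquad w(s)=W(s)\mathbf 1\{W(s)\ge\rho\}.$$

**Lemma 5.1.** Suppose the estimates are accurate and $M'=(P',r')$ has deviation at most $c'$. For all $s$ and $a$:

1. $r'(s,a)+P'(s,a)U\le U(s)+2(c'+\rho)$, and hence $V^*_{M'}(s)\le U(s)+2H(c'+\rho)$.
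2. $U(s)\le V^{\pi^g}_{M'}(s)+4W(s)+2H(c'+\rho)$.
3. The expected sum of the radii $e(z)$ along a run of $\pi^g$ from $s$ in $M'$ is at least $\frac12(W(s)-Hc')$.

### 5.2 Rate-Limited Probes

**Algorithm 2 (policy player with known $\rho$ and $C$).** In each epoch, start a fresh barrier learner with parameter $\Gamma$ on
$$\Omega=\{\text{occupancy measures }q\text{ of }\hat P:\ q\ge T^{-5}\}.$$
In episode $t$, take its output $q_t$ and let $\pi_t(a\mid s)=q_t(s,a)/q_t(s)$. Draw $\xi$ uniformly from $\{0,\dots,H\}$.

- **If $\xi=0$,** follow $\pi_t$. At each visited pair $z=(s,a)$, decide with probability $\max\{e(z),\rho\}$ to record the step, before seeing its reward $R$ and next state $s'$. Set
$$y_t(z)=(H+1)\big(R+U(s')-U(s)\big)$$
at all visited pairs, and $y_t(z)=0$ elsewhere.
- **If $\xi=h\ge1$,** follow $\pi_t$ until reaching a state $s\in\mathcal S_h$. With probability $w(s)/(w(s)+q_t(s))$, *probe*: follow $\pi^g$ from $s$ and record all remaining steps. Otherwise continue with $\pi_t$ and record nothing. Set $y_t=0$.

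Finally, pass $y_t$ to the barrier learner.

The policy $\sigma_t$ is this whole randomized procedure. The vector $q_t$ is the occupancy measure of $\pi_t$ under $\hat P$. Let $d_t$ be its true occupancy measure in $M_t$, and define
$$a_t(z)=r_t(z)+P_t(z)U-U(s),\qquad\lambda_t(s)=\frac{d_t(s)w(s)}{w(s)+q_t(s)}.$$
Then $\bar y_t=d_ta_t$, and a probe starts at $s$ with probability $\lambda_t(s)/(H+1)$.

We charge all errors to one quantity:
$$\mathcal E_t=\underbrace{\sum_zd_t(z)e(z)\max\{e(z),\rho\}}_{\alpha_t}+\underbrace{\sum_s\lambda_t(s)w(s)}_{\beta_t}+\ c_t(c_t+\rho).$$

**Lemma 5.2.** With probability at least $1-\delta/2$, the following holds for every $\tau\le T$ with $C_\tau\le C$. The estimates are accurate in episodes $1,\dots,\tau$, and $\sum_{t\le\tau}\mathcal E_t=O(N^2\iota\Lambda)$.

The next lemma bounds the bias of the barrier learner's feedback. It is essential that the bound is linear in the importance ratio $\kappa_t$, since Lemma 4.3 cannot absorb a higher power.

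**Lemma 5.3.** Let $\pi^*$ and $\bar c$ be as in Lemma 3.3. Suppose the estimates are accurate in episode $t$. Let $q^*$ be the occupancy measure of $\pi^*$ under $\hat P$, and put $\kappa_t=\max_zq^*(z)/q_t(z)$. Then
$$J_t(\pi^*)-J_t(\sigma_t)\le\Big\langle q^*-q_t,\frac{\bar y_t}{q_t}\Big\rangle+O(N^5)\,\kappa_t\,(\mathcal E_t+\bar c^2).$$

### 5.3 Overall Convergence Rates

Lemmas 4.3, 5.2 and 5.3 together give the guarantee for a known budget.

**Proposition 5.4.** Let $B=K_3N^{15}\iota^4$. With probability at least $1-\delta$, Algorithm 2 satisfies $\mathrm{Reg}_\tau\le B(\sqrt T+C)$ for every $\tau\le T$ with $C_\tau\le C$.

To remove the inputs $\rho$ and $C$, we let a second barrier learner choose among guesses.

**Algorithm 3 (policy player without prior knowledge).** Index the $n=O(\log^2T)$ guesses $i=(\rho_i,\theta_i)$, where
$$\rho_i\in\{2^{-j}:0\le j\le\lceil\log_2T\rceil\},\qquad\theta_i\in\{2^j:0\le j\le\lceil\log_22T\rceil\}.$$
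Each guess owns a copy of Algorithm 2. Run a barrier learner with parameter $\Gamma_0=K_5B\sqrt{T\iota}$ on the probability vectors $p\ge1/(nT)$. Write $p_t$ for its output and $m_t$ for its running minimum. In episode $t$:

1. Let $\omega_t(i)$ be the largest power of two that is at most $m_t(i)$. If $t=1$ or $\omega_t(i)$ has changed, restart copy $i$ with $\rho_i$, budget $\omega_t(i)\theta_i+K_4\sqrt{T\iota}$, and confidence $\delta/(4n\log_2(4nT))$.
2. Draw $i_t\sim p_t$. Declare the episode *live* with probability $\omega_t(i_t)/p_t(i_t)$.
3. Let copy $i_t$ play the episode. Keep its updates only if the episode is live.
4. Give the barrier learner the vector whose coordinate $i_t$ is the realized return and whose other coordinates are zero.

Every update requires only backward induction and convex programs of polynomial size. We analyze exact solutions of these programs. All iterates are bounded below by an inverse polynomial, so feasible solutions of sufficiently small inverse-polynomial error change the bounds by $O(1)$.

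### 5.4 Comparison to Existing Rates and Algorithms

The table omits factors polynomial in $N$ and $\log T$. All entries refer to trajectory feedback.

| Rewards | Previous bound | Theorem 4.1 |
|---|---|---|
| Fixed, or corrupted by $c_t$ | $\sqrt T+\sum_tc_t$ (Wei et al., 2022; Jin et al., 2023) | $\sqrt T+\sum_tc_t^2$ |
| Varying by $\rho$ | $\sqrt T+\sum_tc_t$ (Jin et al., 2023) | $\sqrt T+\sum_tc_t(c_t+\rho)$ |
| Arbitrary | $\sqrt T+\sum_tc_t$ (Jin et al., 2023) | $\sqrt T+\sum_tc_t$ |

Much of the corruption literature measures regret in the nominal model. There the linear term is unavoidable, because perturbations of size $c$ can hide a gap of size $c$. That notion differs from ours by $O(H\sum_tc_t)$ when $\rho=0$, so the two are interchangeable at first order. Theorem 4.1 shows that they separate at second order. Ours, which is also that of Jin et al. (2023), measures the reward actually collected and is the one that no-regret dynamics require.

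## 6 Faster Rates Are Intractable

The term $\sqrt T$ is already necessary for bandits. The other term is necessary for computational reasons.

**Theorem 6.1.** Let $c=c(N)\in(0,1]$ and $\rho=\rho(N)\in[0,1]$ be rational and computable in time $\mathrm{poly}(N)$, with $1/c\le\mathrm{poly}(N)$. Suppose that for some constant $\eta>0$, a learner running in time $\mathrm{poly}(N,T)$ guarantees
$$\mathbb E\,\mathrm{Reg}_T\le\mathrm{poly}(N)\,T^{1-\eta}+\frac{T\,c(c+\rho)}{N^3}$$
on every fixed sequence of models with $c_t\le c$. Then NP = RP. This holds even if the learner knows the nominal model and sees $M_t$ after each episode.

Take $c=N^{-k}$ for a large constant $k$. For any fixed $\eta>0$, and with any polynomial prefactor, it follows that $\sum_tc_t^{2+\eta}$ is unattainable with fixed rewards unless NP = RP. The same holds for $\sum_tc_t^{1+\eta}$ with arbitrary rewards.

## 7 Discussion and Limitations

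We determined the order of the price that an efficient policy player pays for adversarial transitions. The familiar linear price comes from the interaction between changing transitions and changing rewards. When the reward is fixed, as in a robust MDP, the price is quadratic.

**Limitations.** Our polynomial factor is large, and much worse than that of Jin et al. (2023). The improvement is in the dependence on the perturbations, and we make no claim about practical performance. Corollary 4.2 still needs an environment player with low regret, which is a separate computational problem. Our results are tabular and episodic. We leave open whether a computationally unbounded learner can exceed the exponent two under trajectory feedback.

## A Proofs of Preliminary Results

Our only concentration tool is the maximal Azuma–Hoeffding inequality. A martingale started at zero, with increments bounded by $b$, stays within $b\sqrt{2T\ln(2/\delta')}$ of zero for $T$ steps with probability at least $1-\delta'$.

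### A.1 Proof of Lemma 3.2

Couple the two trajectories by using the same actions and maximally coupled transitions until they first differ. They reach $z$ together with probability at most $d'(z)$, and then separate with probability $\mathrm{TV}(P'(z),P''(z))$. Summing over $z$ bounds the total variation by $x$. Each layer contributes at most $2x$ to $\|d'-d''\|_1$. ∎

### A.2 Proof of Lemma 3.3

The first two claims follow from convexity.

Fix a policy $\pi$, and view $V^\pi_M$ as a function of the history. For a model $M'$ of deviation at most $c'$, telescoping gives
$$J_{M'}(\pi)-J_M(\pi)=\mathbb E^\pi_{M'}[\Delta_{M'}],$$
where
$$\Delta_{M'}=\sum_{h=1}^H\Big[(r'-r)(z_h)+(P'-P)(z_h)V^\pi_M(z_1,\dots,z_h,\cdot)\Big].$$
We have $|\Delta_{M'}|\le H(\rho+2c')$. By Lemma 3.2, the trajectory laws in $M'$ and $M$ are within $Hc'$. Therefore
$$\big|J_{M'}(\pi)-J_M(\pi)-\mathbb E^\pi_M[\Delta_{M'}]\big|\le4H^2c'(c'+\rho).$$

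The expression $\mathbb E^\pi_M[\Delta_{M'}]$ is affine in $M'$. Applying the bound to each $M_t$ and to $\bar M$ gives
$$\Big|\sum_{t\le\tau}J_t(\pi)-\tau J_{\bar M}(\pi)\Big|\le8H^2C_\tau.$$
Use this for $\pi$ and for $\pi^*$, together with $J_{\bar M}(\pi)\le J_{\bar M}(\pi^*)$. ∎

### A.3 Proof of Lemma 4.3

Put $\zeta_t=q_t(1/m_t-1/m_{t-1})$, so that $q_tg_t=y_t+\Gamma\zeta_t$. We have $\zeta_1(i)=1$. For $t>1$, the coordinate $m_t(i)$ changes only when it equals $q_t(i)$, so
$$0\le\zeta_t(i)=1-\frac{m_t(i)}{m_{t-1}(i)}\le\ln\frac{m_{t-1}(i)}{m_t(i)}.$$
Hence $\zeta_t(i)\le1$ and $\sum_t\zeta_t(i)\le\ln(3/\phi)$.

The optimality condition for $q_{t+1}$ gives
$$\langle u-q_t,g_t\rangle\le4\Gamma\big[D(u,q_t)-D(u,q_{t+1})\big]+\langle q_{t+1}-q_t,g_t\rangle-4\Gamma D(q_{t+1},q_t).$$
Let $b_i=q_t(i)g_t(i)/(4\Gamma)$. Since $Y\le\Gamma$, we have $|b_i|\le1/2$. Maximizing the last two terms over all positive vectors bounds them by
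$$4\Gamma\sum_i\big(-b_i-\ln(1-b_i)\big)\le4\Gamma\sum_ib_i^2\le\frac{nY^2}{2\Gamma}+\frac\Gamma2\sum_i\zeta_t(i).$$

The optimality condition for $q_1$ gives $\sum_iu(i)/q_1(i)\le n$, so $D(u,q_1)\le n\ln(1/\phi)$. Sum over $t$, move the bonus to the right, and use $TY^2\le\Gamma^2$. This yields
$$\sum_{t\le\tau}\Big\langle u-q_t,\frac{y_t}{q_t}\Big\rangle\le6n\Gamma\ln\frac3\phi-\Gamma\sum_i\frac{u(i)}{m_\tau(i)}.\tag{1}$$

For each $i$ and each $0\le j\le\lceil\log_2(1/\phi)\rceil$, consider the martingales
$$\sum_t(y_t-\bar y_t)(i),\qquad\sum_t(\bar y_t-y_t)(i)\,\frac{2^{-j}}{q_t(i)}\,\mathbf 1\{q_t(i)\ge2^{-j}\}.$$
Their increments are bounded by $2Y$. For large $K_0$, they all stay below $\Gamma/4$ with probability at least $1-\delta$. Choosing $j$ with $2^{-j}\le m_\tau(i)<2^{1-j}$ gives
$$\sum_{t\le\tau}\frac{(\bar y_t-y_t)(i)}{q_t(i)}\le\frac{\Gamma}{2m_\tau(i)}.$$
Replacing $y_t$ by $\bar y_t$ in (1) therefore costs at most $n\Gamma/4+\frac\Gamma2\sum_iu(i)/m_\tau(i)$. ∎

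## B Proofs for the Policy Player

### B.1 Proof of Lemma 5.1

Accuracy gives
$$|r'(z)-\hat r(z)|\le e(z)+c'+2\rho,\qquad\mathrm{TV}(P'(z),\hat P(z))\le e(z)+c'.$$
The functions $U$, $W$ and $V=V^{\pi^g}_{M'}$ take values in $[0,1]$.

*Part 1.* For $z$ in layer $h$, the quantity $r'(z)+P'(z)U$ is at most $(H-h+1)/H$. It is also at most $\hat r(z)+\hat P(z)U+2e(z)+2(c'+\rho)$. This proves the first inequality. The second follows by backward induction.

*Part 2.* At $z=(s,\pi^g(s))$,
$$U(s)-V(s)\le\min\big\{1,\ 4e(z)+2(c'+\rho)+\hat P(z)(U-V)\big\}.$$
Backward induction gives $U(s)-V(s)\le4W(s)+2(H-h+1)(c'+\rho)$.

*Part 3.* At the same pair, $W(s)\le2e(z)+c'+P'(z)W$. Unroll this inequality along $\pi^g$. ∎

### B.2 Four Inequalities

Fix an episode with accurate estimates and drop the index $t$. Put
$$x=Hc+\langle d,e\rangle,\qquad\ell=\sum_s\lambda(s).$$
Lemma 3.2 gives
$$|d(s)-q(s)|\le x,\qquad\|d-q\|_1\le2Hx.\tag{2}$$

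The measure $d$ has mass $H$, so Cauchy–Schwarz gives $\langle d,e\rangle^2\le H\alpha$. Also $\rho\langle d,e\rangle\le\alpha$. Therefore
$$x(x+\rho)\le3N^2\mathcal E.\tag{3}$$

From $d(s)\le q(s)+x$ we get $\lambda(s)\le w(s)+x$. Multiplying by $\lambda(s)$ and using $2\lambda(s)x\le\lambda(s)^2+x^2$ gives $\lambda(s)^2\le2\lambda(s)w(s)+x^2$. Moreover, $\lambda(s)>0$ implies $w(s)=W(s)\ge\rho$. Hence
$$\ell^2\le2N\beta+N^2x^2\le5N^4\mathcal E,\qquad\rho\ell\le\beta.\tag{4}$$

Finally, if $w(s)\ge x$, then $w(s)+q(s)\le2w(s)+d(s)\le3\max\{d(s),w(s)\}$. Thus
$$w(s)\ge x\quad\Longrightarrow\quad\min\{d(s),w(s)\}\le3\lambda(s).\tag{5}$$

### B.3 Proof of Lemma 5.2

In this proof, the constants hidden by $O(\cdot)$ do not depend on $K_1\ge1$.

Let $I_t(z)$ indicate that $z$ is recorded in episode $t$, and put $X_t=\sum_zI_t(z)e(z)\in[0,H]$. When $z$ is recorded for the $j$-th time, its radius is at most $2\Lambda/j$. Consequently
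$$\sum_tX_t\le2N\Lambda(1+\ln T).\tag{6}$$

**Concentration.** The decision to record a step precedes its outcome $(R,s')$. The following are therefore martingale differences, for each pair $z$ and each subset $F$ of the next layer:
$$\frac{X_t-\mathbb E_tX_t}{H},\qquad c_t\big(I_t(z)-\mathbb E_tI_t(z)\big),$$
$$I_t(z)\big(R-r_t(z)\big),\qquad I_t(z)\big(\mathbf 1\{s'\in F\}-P_t(F\mid z)\big).$$
They are bounded by one, and there are $O(N2^N)$ of them. With probability at least $1-\delta/2$, all their partial sums are $O(\sqrt{NT\iota})$ in absolute value. We work on this event and argue by induction on $\tau$.

The initial estimates are accurate. Suppose the estimates are accurate in episodes $1,\dots,\tau$, and that $C_\tau\le C$.

**The errors are small.** Counting both kinds of records and using Lemma 5.1(3),
$$(H+1)\,\mathbb E_tX_t\ge\alpha_t+\tfrac12\beta_t-\tfrac12Hc_t\ell_t.$$
By (4), $Hc_t\ell_t\le\frac12\mathcal E_t+\frac52N^6c_t^2$. Combining the two inequalities gives
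$$\mathcal E_t\le8N\,\mathbb E_tX_t+6N^6c_t(c_t+\rho).$$
Now (6), concentration and the definition of $\Lambda$ yield
$$\sum_{t\le\tau}\mathcal E_t=O(N^2\iota\Lambda).\tag{7}$$

**The records contain little corruption.** For every pair,
$$\mathbb E_tI_t(z)\le d_t(z)\max\{e(z),\rho\}+\ell_t\le\rho+x_t+\ell_t.$$
By (3), (4) and (7), we have $\sum_{t\le\tau}(x_t+\ell_t)^2=O(N^6\iota\Lambda)$. Cauchy–Schwarz and concentration then give
$$\sum_{t\le\tau}I_t(z)c_t\le C+O\big(\sqrt{N^6\iota C\Lambda}\big)+O\big(\sqrt{NT\iota}\big)=O\big(\Lambda/\sqrt{K_1}\big).\tag{8}$$

**Accuracy persists.** Suppose $z$ is refreshed after episode $\tau$, with $n$ records. The fictitious counts move the empirical distribution by at most $N/n$ in total variation. Hence
$$n\,\mathrm{TV}(\hat P(z),P(z))\le N+O\big(\sqrt{NT\iota}\big)+\sum_{t\le\tau}I_t(z)c_t,$$
$$n\,|\hat r(z)-r(z)|\le n\rho+O\big(\sqrt{NT\iota}\big)+\sum_{t\le\tau}I_t(z)c_t.$$
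By (8), for large $K_1$ the right sides are at most $\Lambda$ and $n\rho+\Lambda$. Both errors are also at most one. The estimates are thus accurate in episode $\tau+1$, which completes the induction. ∎

### B.4 Proof of Lemma 5.3

We drop the index $t$. Since $q^*$ and $q$ have the same mass, $\kappa\ge1$.

**Step 1: the cost of probing.** By parts 1 and 2 of Lemma 5.1, switching from $\pi$ to $\pi^g$ at $s$ loses at most $4W(s)+4H(c+\rho)$. Using (4),
$$J(\pi)-J(\sigma)\le4\beta+4H(c+\rho)\ell=O(N^3)\,\mathcal E.\tag{9}$$

**Step 2: an exact formula for the bias.** Let $d^*$ be the occupancy measure of $\pi^*$ in $M_t$, and put $\mu=q^*d/q$. Telescoping gives
$$J(\pi)=U(s_1)+\langle d,a\rangle,\qquad J(\pi^*)=U(s_1)+\langle d^*,a\rangle.$$
Since $\bar y=da$,
$$J(\pi^*)-J(\pi)=\Big\langle q^*-q,\frac{\bar y}{q}\Big\rangle+\langle d^*-\mu,a\rangle.\tag{10}$$
Both $d^*$ and $\mu$ are supported on the pairs $z_s=(s,\pi^*(s))$.

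**Step 3: the residuals on this support.** Let $V^*=V^*_{\bar M}$. Applying Lemma 5.1 to $\bar M$ gives
$$V^*-2H(\bar c+\rho)\le U\le V^*+4W+2H(\bar c+\rho).$$
The Bellman equation of $\bar M$ and the deviation bounds give
$$r_t(z_s)+P_t(z_s)V^*\ge V^*(s)-2(c+\bar c+\rho).$$
Put $b=10H(c+\bar c+\rho)$. The last two displays and $W\le w+\rho$ prove the lower bound in
$$-4w(s)-b\le a(z_s)\le b.$$
The upper bound is Lemma 5.1(1) applied to $M_t$. It follows that
$$\langle d^*-\mu,a\rangle\le b\,\|\mu-d^*\|_1+4\sum_s\big(\mu(z_s)-d^*(z_s)\big)_+\,w(s).\tag{11}$$

**Step 4: the occupancy error.** Put $v=\sum_z\min\{\mu(z),q^*(z)\}\,e(z)$. Since $\mu\le\kappa d$ and $q^*$ has mass $H$,
$$v^2\le H\kappa\alpha,\qquad\rho v\le\kappa\alpha.\tag{12}$$
By (2), $\|\mu-q^*\|_1\le2H\kappa x$. Since $e\le1$, this also gives $\langle q^*,e\rangle\le v+2H\kappa x$. Lemma 3.2 gives $\|q^*-d^*\|_1\le2H(Hc+\langle q^*,e\rangle)$. Together with $Hc\le x$, these bounds yield
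$$\|\mu-d^*\|_1\le8H^2(\kappa x+v).\tag{13}$$

**Step 5: the first term of (11).** We have
$$(c+\bar c+\rho)(\kappa x+v)\le\kappa x(x+\rho)+v(v+\rho)+\kappa(c+\bar c)^2.$$
By (3), (12) and (13), the first term is $O(N^5)\kappa(\mathcal E+\bar c^2)$.

**Step 6: the second term of (11).** Combining (13) with $\mu(z_s)\le\kappa d(s)$ gives
$$\big(\mu(z_s)-d^*(z_s)\big)_+\le8H^2\big(\kappa\min\{d(s),x\}+\min\{\kappa d(s),v\}\big).$$

If $w(s)<x$, then $\min\{d(s),x\}\,w(s)\le x^2$. Otherwise (5) bounds this product by $3\lambda(s)w(s)$.

If $w(s)<\max\{x,v\}$, then $\min\{\kappa d(s),v\}\,w(s)\le x^2+v^2$. Otherwise this product is at most $\kappa\min\{d(s),w(s)\}\,w(s)$, which (5) bounds by $3\kappa\lambda(s)w(s)$.

Summing over states, the second term is at most
$$32H^2\big(2N\kappa x^2+Nv^2+6\kappa\beta\big)=O(N^5)\,\kappa\,\mathcal E.$$
Adding (9) and (10) completes the proof. ∎

## C Proofs for Convergence

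### C.1 Proof of Proposition 5.4

Every entry of $\hat P$ between consecutive layers is at least $1/(T+N)\ge1/(2T)$. Thus every occupancy measure $q$ of $\hat P$ satisfies $q(s)\ge1/(2T)$. In particular,
$$\Big|\frac{\bar y_t(z)}{q_t(z)}\Big|\le\frac{d_t(s)}{q_t(s)}\le2T.\tag{14}$$

Apply Lemma 4.3 to each epoch, with $Y=H+1$, $\phi=T^{-5}$ and confidence $\delta/(2T)$. These events and that of Lemma 5.2 hold together with probability at least $1-\delta$. Fix $\tau$ with $C_\tau\le C$, and take $\pi^*$ and $\bar c$ from Lemma 3.3.

Consider one epoch $E$, truncated at $\tau$. Let $q^*$ and $q^{\mathrm{unif}}$ be the occupancy measures of $\pi^*$ and of the uniform policy under its kernel $\hat P$. The point
$$u=(1-T^{-2})q^*+T^{-2}q^{\mathrm{unif}}$$
has coordinates at least $1/(2NT^3)\ge T^{-5}$, so it lies in $\Omega$. It also satisfies $u\ge\frac34q^*$. By (14), replacing $u$ with $q^*$ changes the cumulative linear gain by at most $4H$.

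With $\kappa_E=\max_{t\in E}\kappa_t$, Lemma 4.3 therefore gives
$$\sum_{t\in E}\Big\langle q^*-q_t,\frac{\bar y_t}{q_t}\Big\rangle\le O(N\iota\Gamma)-\tfrac38\Gamma\kappa_E.$$
Lemmas 5.2 and 5.3, together with $\tau\bar c^2\le C$, now give
$$\sum_{t\in E}\big(J_t(\pi^*)-J_t(\sigma_t)\big)\le O(N\iota\Gamma)+\kappa_E\Big(O(N^7\iota\Lambda)-\tfrac38\Gamma\Big).$$
For large $K_2$, the last term is negative.

There are at most $1+N(1+\log_2T)$ epochs. Summing over them and applying Lemma 3.3,
$$\mathrm{Reg}_\tau\le O(N^2\iota^2\Gamma)+16H^2C=O(N^{15}\iota^4)(\sqrt T+C).\qquad∎$$

### C.2 Proof of Theorem 4.1

Let $\sigma_t^i$ be the policy that copy $i$ would play in episode $t$. A *stage* of copy $i$ consists of the episodes in which $\omega_t(i)$ has a given value $\omega$. Each copy has at most $\log_2(4nT)$ stages. During a stage, each episode is live for $i$ with conditional probability $\omega$.

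We use three groups of events.

1. **The guarantee of each copy.** From the viewpoint of a copy, the live episodes of a stage form an instance of the protocol of Section 3.2. Indeed, the model and the decision to be live both precede the copy's own randomness in that episode. Proposition 5.4 therefore applies to every stage. The smaller confidence parameter changes its bound only by a constant factor.

2. **Subsampling.** For each copy and each $\omega$, consider the martingales
$$\sum_t\mathbf 1\{\omega_t(i)=\omega\}\big(\mathbf 1\{t\text{ is live for }i\}-\omega\big)G_t.$$
For $G_t=c_t(c_t+\rho_i)$, they are bounded by $K_4\sqrt{T\iota}$. For $G_t=J_t(\pi)-J_t(\sigma^i_t)$, they are $O(\sqrt{NT\iota})$ simultaneously for all of the at most $2^N$ deterministic Markov policies $\pi$.

3. **The guarantee of the outer learner.** Lemma 4.3 applies with $Y=1$ and $\bar y_t(i)=p_t(i)J_t(\sigma_t^i)$.

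All three hold together with probability at least $1-\delta$.

Choose the smallest grid value $\rho_i\ge\rho$. Then $\rho_i\le2\rho+1/T$, and increasing $\rho$ does not increase any deviation. Choose the smallest grid value $\theta_i\ge\sum_tc_t(c_t+\rho_i)$. Then $\theta_i\le4C_T+2$.

By the second group of events, the live episodes of every stage of copy $i$ respect that stage's budget. Let $\pi^*$ be the policy of Lemma 3.3 for all $T$ episodes. For each stage, the first two groups give
$$\omega\sum_{t\in\text{stage}}\big(J_t(\pi^*)-J_t(\sigma_t^i)\big)\le O(B)\big(\omega\theta_i+\sqrt{T\iota}\big).$$
The rates $\omega$ are distinct powers of two, each at least $m_T(i)/2$. Dividing by $\omega$ and summing over stages,
$$\sum_{t=1}^T\big(J_t(\pi^*)-J_t(\sigma_t^i)\big)\le O(B\iota\theta_i)+\frac{O(B\sqrt{T\iota})}{m_T(i)}.\tag{15}$$

In Lemma 4.3, take $u$ to be the point mass at $i$ mixed with weight $1/T$ of the uniform distribution. This gives
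$$\sum_{t=1}^T\big(J_t(\sigma_t^i)-J_t(\sigma_t)\big)\le1+O(n\iota\Gamma_0)-\frac{\Gamma_0}{4m_T(i)}.\tag{16}$$
For large $K_5$, the last term of (16) cancels the last term of (15). Lemma 3.3 and $n=O(\iota^2)$ now yield
$$\mathrm{Reg}_T\le O(B\iota^4)(\sqrt T+C_T)=O(N^{15}\iota^8)(\sqrt T+C_T).\qquad∎$$

### C.3 Proof of Corollary 4.2

For every policy $\pi$,
$$T\inf_{P'\in\mathcal P}J_{(P',r)}(\pi)\le\sum_tJ_t(\pi)\le\sum_tJ_t(\sigma_t)+\mathrm{Reg}_T.$$
By definition, $\sum_tJ_t(\sigma_t)=T\inf_{P'\in\mathcal P}J_{(P',r)}(\bar\sigma)+\mathrm{Reg}^{\mathrm{env}}$. Apply Theorem 4.1 with $\rho=0$ and divide by $T$. ∎

## D Proof of Theorem 6.1

We reduce from MAX-CUT. Drawing one random constraint per episode is a standard device (see Liu et al., 2022). Here we track how its effect scales with $c$ and $\rho$.

**The MDP.** Take a graph with $n$ vertices and $m\ge1$ edges, and let $H=n+1$. There is an *alive* state $v_h$ in every layer, and a *dead* state in each of layers $2,\dots,H$. The actions are $\pm1$, so $N=4n+2$. Under the nominal kernel, alive states lead to alive states and dead states lead to dead states. Dead states give no reward.

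**The adversary.** Independently for each episode, draw a uniform edge $\{i,j\}$ with $i<j$ and a uniform sign $b$. At $v_i$, action $b$ leads to the dead state with probability $c$. The rest depends on which parameter is larger.

- If $c\ge\rho$, action $-b$ at $v_j$ also leads to the dead state with probability $c$. The only reward, in every model including the nominal one, is $1/H$ at $v_H$.
- If $c<\rho$, the nominal reward is zero. The only reward in the episode is $\rho/H$, for action $b$ at $v_j$.

In both cases $c_t\le c$.

**Values encode cuts.** Only the behavior along the alive path affects the return. Every policy is therefore equivalent to a distribution over sequences $a\in\{\pm1\}^n$. Let $\mathrm{cut}(a)$ be the number of edges with $a_i\ne a_j$. Averaging over the edge and the sign, the return of $a$ in the two cases is
$$\frac1H\Big(1-c+\frac{c^2}{2}\cdot\frac{\mathrm{cut}(a)}m\Big)\qquad\text{and}\qquad\frac{\rho}{2H}\Big(1-c+c\cdot\frac{\mathrm{cut}(a)}m\Big).$$
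Since $mH\le n^3/2$, a sequence that is not a maximum cut loses at least
$$g=\frac{c\max\{c,\rho\}}{2mH}\ge\frac{c(c+\rho)}{2n^3}\ge\frac{32\,c(c+\rho)}{N^3}.$$

**The reduction.** Since $1/c\le\mathrm{poly}(N)$, we can choose $T=\mathrm{poly}(N)$ so that the assumed regret bound is at most $gT/16$. Simulate the learner, pick $t$ uniformly from $\{1,\dots,T\}$, and sample the actions of $\sigma_t$ along the alive path.

The model $M_t$ is independent of $\sigma_t$. The expected regret is thus at least $gT$ times the probability that the sampled sequence is not a maximum cut. We obtain a maximum cut with probability at least $15/16$, in polynomial time. The size of a cut can be checked, so NP = RP. ∎
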